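# The Efficiency of Linear Bayes Estimators under a Dirichlet Prior in Bioassay and Censored Sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An unknown distribution has a Dirichlet process prior with precision $M$. Under a design fixed in advance, each subject gives a categorical response, as in quantal bioassay or interval censoring. For every square integrable linear functional and squared error loss, we show that the Bayes risk is at least $1-9D/M$ times that of the linear Bayes estimator, where $D$ is an explicit maximal leverage. The sample size, the number of doses and the sample space enter only through $D$. Under a fourth moment condition, a similar bound holds for the expected distance of the posterior from a normal law.

We also treat bioassay with $n$ subjects at each of $L\ge3$ doses, equally spaced in prior probability and bounded away from the tails. If $M\ge1$ and $N=nL\to\infty$, the ratio of the two risks at a central dose tends to one if and only if $M^3/N+(M/L)\log(2+n/M^2)\to\infty$.

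*Some key words:* Bayes risk; Censored data; Dirichlet process; Leverage; Linear estimators; Quantal bioassay.

## 1. INTRODUCTION

The Dirichlet prior of Ferguson (1973) leads to an awkward posterior when the observations are incomplete. For quantal bioassay, Kuo (1988) proposed replacing the posterior mean by the best linear function of the data, which costs one matrix inversion. This paper asks how much is lost by that replacement.

In bioassay, $n_i$ subjects receive dose $t_i$, for $i=1,\ldots,L$. The number $k_i$ who respond is binomial with probability $F(t_i)$, where $F$ is the tolerance distribution. The prior has mean $F_0$ and precision $M$. Let $\theta$ be $F(t)$ or another linear functional. Write $\hat\theta$ for its posterior mean, $\hat d$ for its linear Bayes estimator, and $R_B$ and $R_L$ for their mean squared errors averaged over the prior. Our object is the relative regret
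$$\rho=1-R_B/R_L=E(\hat d-\hat\theta)^2/R_L .$$

The posterior was studied by Ramsey (1972), Antoniak (1974) and Bhattacharya (1981). Disch (1981) approximated it, Gelfand and Kuo (1991) and Doss (1994) simulated from it, and Zhou (2004) gave a formula for its mean under interval censoring. Linear Bayes methods go back to Hartigan (1969) and, in nonparametric problems, to Goldstein (1975). Diaconis and Ylvisaker (1979) characterized exact linearity in exponential families.

The closest work remains Kuo's. She proved consistency at a fixed set of doses. She also compared the two rules numerically for two doses, and found closer agreement at $M=10$ than at $M=1$. We know of no earlier sharp bound on $\rho$ for a growing design.

For large $M$ the prior is nearly Gaussian, which suggests that $\rho$ should be small. This does not settle the question, because the sample size and the number of doses may both be much larger than $M$. The masses between doses are then far from normal, and their prior has infinite Fisher information.

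Our main result is
$$\rho\le 9D/M ,$$
for every linear functional and every fixed design with categorical responses. The index $D$ is roughly an effective number of parameters. In bioassay it can be found, within a factor of two, from the matrix that Kuo's rule already inverts. The order $D/M$ cannot be improved.

Two thresholds follow when the prior response probabilities are bounded away from zero. With $N\to\infty$ subjects, the condition $M/N^{1/2}\to\infty$ makes the linear rule efficient under every design, and the exponent is sharp. With one subject at each of $N$ equally spaced doses and $M\ge1$, the exact condition at a central dose is $M/N^{1/3}\to\infty$.

The proof integrates by parts under the prior, as does the van Trees inequality (Gill and Levit, 1995). The direction of differentiation involves the inverse of a random Gram matrix, a device taken from Malliavin calculus. We bound the inverse moments of that matrix without any dependence on its dimension.

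Section 2 contains the model and this matrix inequality. The main bound and a normal approximation are derived in Section 3, and $D$ is estimated in Section 4. Section 5 gives matching lower bounds. Section 6 gives the necessary and sufficient condition for equally spaced doses.

## 2. PRELIMINARY WORK

Write $\mu f=\int f\,d\mu$. Let $P$ be a Dirichlet process on a space $\mathcal X$ with parameter $\alpha=MP_0$. Given $P$, the unobserved $X_1,\ldots,X_N$ are independent with law $P$. Given these, the responses $Y_i$ are independent, take values in disjoint finite sets $\mathcal Y_i$, and satisfy
$$\operatorname{pr}(Y_i=y\mid X_i=x)=\kappa_y(x),\qquad y\in\mathcal Y_i .$$
The $\kappa_y$ are known, and $P_0\kappa_y>0$. Sums over $y$ run over all the $\mathcal Y_i$. In bioassay the $\kappa_y$ are indicators of half-lines, and under interval censoring they are indicators of intervals. General $\kappa_y$ allow misclassification and mixture models.

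The estimand is $\theta=Pg$, where $g\in L^2(P_0)$ is not constant. A linear rule has the form $c+\sum_i u(Y_i)$. For $\beta=(c,u)$ put
$$m_\beta(x)=c+\sum_y\kappa_y(x)u_y,\qquad q_x(\beta)=m_\beta(x)^2+M\sum_y\kappa_y(x)u_y^2 .$$
The maximal leverage is
$$D=\sup_x\ \sup_{\beta\ne0}\ \frac{q_x(\beta)}{\int q_z(\beta)\,P_0(dz)} . \tag{2.1}$$
It is finite, is at least 1, and does not depend on $g$.

Let $K=\max_y\sup_x\kappa_y(x)/P_0\kappa_y$, and let $D_1$ be (2.1) with numerator $m_\beta(x)^2$. Taking $c=0$ and a single nonzero $u_y$ shows that $D\ge K$. Hence
$$\max(D_1,K)\le D\le D_1+K. \tag{2.2}$$
In bioassay, with $\pi_i=F_0(t_i)$, we have $1/K=\min_i\min(\pi_i,1-\pi_i)$. Maximizing over $\beta$ gives
$$D_1=1+\frac1{M+1}\sup_x z_x^T(\operatorname{cov}k)^{-1}z_x,\qquad z_{x,i}=n_i\{1(x\le t_i)-\pi_i\}.$$
If the supremum is replaced by the $P_0$-average, the second term becomes the trace of the smoothing matrix of the linear Bayes rule.

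Next let $\beta_0=(c^0,u^0)$ minimize
$$Q(\beta)=P_0(g-m_\beta)^2+M\sum_y(P_0\kappa_y)u_y^2 .$$
Let $Q_0$ be the minimum, $d_0$ the corresponding rule, and $e=g-m_{\beta_0}$. The normal equations are
$$P_0e=0,\qquad P_0(e\kappa_y)=Mu^0_y\,P_0\kappa_y . \tag{2.3}$$

Every linear rule can be written with $Eu(Y_i)=0$ for all $i$, and $\beta_0$ has this form by (2.3). With $f=g-m_\beta$, the risk of the rule is then
$$(P_0f)^2+\frac{\operatorname{var}_{P_0}f}{M+1}+\sum_i\left[Eu(Y_i)^2-\frac{\operatorname{var}E\{u(Y_i)\mid X_i\}}{M+1}\right].$$
The $i$th bracket lies between $M/(M+1)$ and 1 times $Eu(Y_i)^2$. Therefore
$$MR_L\le Q_0\le(M+1)R_L . \tag{2.4}$$
If each $Y_i$ is a function of $X_i$, the brackets take their lower values. In that case $d_0=\hat d$ and $Q_0=(M+1)R_L$.

The following lemma says that a gamma-weighted sum of matrices has inverse moments no larger than those of a scalar gamma variable. The matrix Chernoff inequality (Tropp, 2012) would introduce the dimension. We instead bound each term of a moment expansion by row and column norms, an idea used for Gaussian matrices by Haagerup and Thorbjørnsen (1999); see also Buchholz (2001).

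**Lemma 1.** Let $G_x$ be finitely many independent gamma variables with shapes $a_x>0$ and unit scale. Let $S_x$ be symmetric matrices with $0\preceq S_x\preceq hI$ and $\sum a_xS_x=bhI$. Put $T=\sum G_xS_x$. For each integer $1\le k<b$,
$$\|E\,T^{-k}\|\le\{h^k(b-1)\cdots(b-k)\}^{-1}.$$

**PROOF.** Put $a=\sum a_x\ge b$ and $C_x=I-S_x/h$. Then
$$0\preceq C_x\preceq I,\qquad \sum a_xC_x^2\preceq\sum a_xC_x=(a-b)I .$$
The $r$th cumulant of $G_x$ is $(r-1)!\,a_x$. Hence
$$E\Big(\sum G_xC_x\Big)^n=\sum_\Pi\ \prod_{J\in\Pi}(|J|-1)!\ \,C_\Pi,\qquad C_\Pi=\sum_{(x_J)}\ \prod_{J\in\Pi}a_{x_J}\ C_{x_{J(1)}}\cdots C_{x_{J(n)}} .$$
Here $\Pi$ runs over the partitions of $\{1,\ldots,n\}$, each block $J$ receives a label $x_J$ without restriction, and $J(i)$ is the block containing $i$.

Apply $C_\Pi$ to a vector, one factor at a time from the right. At each stage we hold a family of vectors indexed by the labels of the blocks that have been started but not finished. Give such families the Euclidean norm. Each step is one of the following maps, acting as the identity on the other labels.

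- The first element met in a block gives $z\mapsto(a_x^{1/2}C_xz)_x$, of norm at most $(a-b)^{1/2}$.
- An intermediate element gives $(z_x)\mapsto(C_xz_x)$, of norm at most 1.
- The last element gives $(z_x)\mapsto\sum a_x^{1/2}C_xz_x$, the adjoint of the first map.
- A singleton block gives multiplication by $a-b$.

Thus $\|C_\Pi\|\le(a-b)^{|\Pi|}$. Summing over $\Pi$ bounds $\|E(\sum G_xC_x)^n\|$ by the rising factorial $(a-b)^{(n)}$.

The total $|G|=\sum G_x$ is independent of $\bar C=\sum G_xC_x/|G|$. Consequently
$$\|E\bar C^n\|\le(a-b)^{(n)}/a^{(n)}=E(1-U)^n ,$$
where $U$ is an independent beta$(b,a-b)$ variable, with $U=1$ if $a=b$. The power series of $(1-z)^{-k}$ has positive coefficients, so $\|E(I-\bar C)^{-k}\|\le EU^{-k}$. Finally, $T=h|G|(I-\bar C)$, and $|G|U$ is gamma with shape $b$. ∎

## 3. DERIVATION OF THE BOUND

**Theorem 1.** In the model of Section 2, for every $M$, $P_0$, design and $g$,
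$$(1-9D/M)R_L\le R_B\le R_L .$$

**PROOF.** Put $h=D/M$. We may assume that $h<1/9$. Write $\xi=\theta-d_0$ and $s^2=Q_0/M$.

First suppose that $\mathcal X$ is finite, with all $\alpha_x>0$. We shall construct random variables $\tau$ and $\eta$ such that
$$E\{\xi\phi(\xi,Y)\}=E\{\tau\phi'(\xi,Y)\}+E\{\eta\phi(\xi,Y)\},\qquad E\eta^2\le\frac{4hs^2}{1-4h}. \tag{3.1}$$
Here $\phi$ is any bounded function with a bounded continuous derivative $\phi'$ in its first argument.

*Step 1: splitting the prior.* Let $G_{k,x}$, for $k=1,2$, be independent gamma variables with shapes $\alpha_x/2$. Put $G=G_1+G_2$ and $P=G/|G|$. The total $|G|$ has mean $M$ and is independent of $(G_1/|G|,G_2/|G|,Y)$.

Let $S_x$ be the matrix of $q_x$. Choose coordinates for $\beta$ in which $\sum\alpha_xS_x=I$, so that $S_x\preceq hI$. Define vectors $v_x$ and a function $r$ by
$$v_x^T\beta=e(x)m_\beta(x)-M\sum_y\kappa_y(x)u^0_yu_y,\qquad r(x)=e(x)^2+M\sum_y\kappa_y(x)(u^0_y)^2 .$$
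Then $P_0r=Q_0$, and (2.3) says that $\sum\alpha_xv_x=0$. The Cauchy–Schwarz inequality gives $|v_x|^2\le h\,r(x)$.

Put $T_k=\sum_xG_{k,x}S_x$ and $V_k=\sum_xG_{k,x}v_x$. Lemma 1 applies with $b=1/(2h)$, and we obtain
$$E|V_k|^2\le\tfrac12DQ_0,\qquad \|ET_k^{-1}\|\le\frac2{1-2h},\qquad \|ET_k^{-2}\|\le\frac4{(1-2h)(1-4h)} . \tag{3.2}$$
Each half of the prior will be used to offset the fluctuation of the other. Define
$$\beta_1=T_1^{-1}V_2,\qquad \beta_2=T_2^{-1}V_1 ,$$
and write $\beta_k=(c^{(k)},u^{(k)})$ and $m_k=m_{\beta_k}$.

*Step 2: the direction of differentiation.* Let $\partial_{k,x}$ denote differentiation with respect to $\log G_{k,x}$. Consider the vector field
$$\sum_{k,x}\{e(x)-m_k(x)\}\partial_{k,x}.$$
It moves $G$ with velocity $\nu_x=\sum_kG_{k,x}\{e(x)-m_k(x)\}$. Pair the identity $T_1\beta_1+T_2\beta_2=V_1+V_2$ with an arbitrary $\beta$. This gives
$$\nu m_\beta=M\sum_y(G\kappa_y)(u^0_y+\bar u_y)u_y,\qquad \bar u_y=\sum_k\frac{G_k\kappa_y}{G\kappa_y}\,u^{(k)}_y . \tag{3.3}$$
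In particular, $\nu1=0$ and $\nu\kappa_y/G\kappa_y=M(u^0_y+\bar u_y)$.

The derivative of the log likelihood along the field is therefore $M\sum_i(u^0+\bar u)(Y_i)$. Each term has conditional mean zero given $G_1,G_2$, because $\nu1=0$. Also,
$$\sum_i[u^0(Y_i)-E\{u^0(Y_i)\mid P\}]=Pe-\xi .$$
Hence this derivative equals $M(Pe-\xi+H)$, where
$$H=\sum_i[\bar u(Y_i)-E\{\bar u(Y_i)\mid G_1,G_2\}].$$

The derivative of $\theta$ along the field is $\nu g/|G|$, which we call $M\tau$. Using $g=e+m_{\beta_0}$ and (3.3), we find
$$M\tau=Pr-(\beta_1^TV_1+\beta_2^TV_2)/|G| . \tag{3.4}$$

*Step 3: integration by parts.* The gamma density gives
$$E\,\partial_{k,x}\psi=E\{(G_{k,x}-\alpha_x/2)\psi\} \tag{3.5}$$
for continuously differentiable $\psi$, whenever $\psi$ and both integrands are integrable.

These conditions hold in every use below. Since $0\preceq G_{k,x}S_x\preceq T_k$, the first two derivatives of $T_k^{-1}$ are bounded by a constant times $\|T_k^{-1}\|$. The log likelihood and $\theta$ have bounded first derivatives. Thus every integrand is at most a polynomial in $|G|$ times $1+\sum_k\|T_k^{-1}\|^2$. This is integrable by (3.2) and the independence of $T_k/|G_k|$ from the two totals.

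Put
$$\delta_k=\sum_x\{(G_{k,x}-\alpha_x/2)m_k(x)-\partial_{k,x}m_k(x)\}.$$
Apply (3.5) to the product of $e(x)-m_k(x)$, $\phi$ and the likelihood. Sum over $k$, $x$ and all response vectors. Since $\alpha e=0$, the result is
$$E\{(Ge-\delta_1-\delta_2)\phi\}=M\,E(\tau\phi')+M\,E\{(Pe-\xi+H)\phi\}.$$
The independence of $|G|$ gives $E(Ge\cdot\phi)=M\,E(Pe\cdot\phi)$. This proves the identity in (3.1), with
$$\eta=(\delta_1+\delta_2)/M+H .$$

*Step 4: the size of $\eta$.* The variable $H$ is orthogonal to $\delta_1+\delta_2$. Conditional independence, the independence of $|G|$ and Jensen's inequality give
$$M^2EH^2\le M\,E\sum_y(G\kappa_y)\bar u_y^2\le\sum_kE\,M\sum_y(G_k\kappa_y)(u^{(k)}_y)^2 . \tag{3.6}$$

Fix $k$ and condition on the other half of the prior. Two applications of (3.5) give
$$E\delta_k^2=E\,G_k(m_k^2)+E\sum_{x,z}\partial_{k,x}m_k(z)\,\partial_{k,z}m_k(x). \tag{3.7}$$
Put $\zeta_x=T_k^{-1}S_x\beta_k$, so that $\partial_{k,x}\beta_k=-G_{k,x}\zeta_x$. By the Cauchy–Schwarz inequality, the double sum is at most
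$$\sum_{x,z}G_{k,x}G_{k,z}\,m_{\zeta_x}(z)^2\le\sum_xG_{k,x}\,\zeta_x^TT_k\zeta_x=-\tfrac12\sum_x\partial_{k,x}(\beta_k^TS_x\beta_k).$$
By (3.5), the last expression has mean $\frac14E|\beta_k|^2-\frac12E\beta_k^TT_k\beta_k$.

The first term of (3.7) and the $k$th term of (3.6) add up to $E\beta_k^TT_k\beta_k$. So $E\delta_k^2$ plus the $k$th term of (3.6) is at most
$$\tfrac12E\beta_k^TT_k\beta_k+\tfrac14E|\beta_k|^2=E\,V_{3-k}^T\big(\tfrac12T_k^{-1}+\tfrac14T_k^{-2}\big)V_{3-k}\le\frac{DQ_0}{1-4h}.$$
The inequality uses (3.2) and the independence of $T_k$ and $V_{3-k}$. Since $(\delta_1+\delta_2)^2\le2\delta_1^2+2\delta_2^2$, we get $M^2E\eta^2\le4DQ_0/(1-4h)$. This completes (3.1).

*Step 5: conclusion.* Taking $\phi$ to depend only on $Y$ shows that $\hat\theta-d_0=E(\eta\mid Y)$. Hence
$$E(\hat\theta-d_0)^2\le4hs^2/(1-4h). \tag{3.8}$$

For general $\mathcal X$, average the $\kappa_y$ and $g$ over the cells of finite partitions, discarding null cells. Choose the partitions so that the $\kappa_y$ are approximated uniformly and $g$ in $L^2(P_0)$. Then $\beta_0$ and $Q_0$ converge, and the upper limit of the leverages is at most $D$. For each response vector $\mathbf y$, both $\operatorname{pr}(Y=\mathbf y)$ and $E\{\xi\,1(Y=\mathbf y)\}$ converge. So (3.8) passes to the limit.

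The rule $\hat d$ is the projection of $\hat\theta$ on the linear rules. By (3.8), (2.4) and $1/M\le h<1/9$,
$$R_L-R_B\le E(\hat\theta-d_0)^2\le\frac{4h(1+1/M)}{1-4h}R_L\le9hR_L .\qquad∎$$

**Remark 1.** Since $D$ does not depend on $g$, Theorem 1 also holds for the loss $\int(F-d)^2dW$, for any finite measure $W$. Projecting $\hat d$ in $L^2(W)$ onto the nondecreasing functions with values in $[0,1]$ cannot increase its distance from the Bayes rule. The isotonized linear rule therefore has the same guarantee.

The identity (3.1) also shows when $\hat d$ and $R_L$ describe the whole posterior of $\theta$. Let $d_{TV}$ denote total variation distance.

**Theorem 2.** In the model of Section 2, suppose that $D_g=P_0e^4/Q_0^2$ is finite. Then, for a universal constant $C$,
$$E\,d_{TV}\{\mathcal L(\theta\mid Y),\,N(\hat d,R_L)\}\le C\{(D+D_g)/M\}^{1/2},$$
where the expectation is under the prior predictive law of $Y$.

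**PROOF.** Again assume that $h<1/9$, and first take $\mathcal X$ finite. Write $r=e^2+r_1$. Since $r_1\le KP_0r_1$, we have $P_0r_1^2\le DQ_0^2$. Thus
$$E|Pr-Q_0|\le Q_0(D_g^{1/2}+D^{1/2})M^{-1/2}.$$
By the independence of $|G|$ and (3.2),
$$E(|\beta_k^TV_k|/|G|)=E|\beta_k^TV_k|/M\le hQ_0/(1-4h).$$
It follows from (3.4) that $E|\tau/s^2-1|\le C\{(D+D_g)/M\}^{1/2}$.

Let $Z$ be standard normal. For continuous $f$ with values in $[0,1]$, Stein's equation $\phi'(z)-z\phi(z)=f(z)-Ef(Z)$ has a solution with $|\phi|\le(\pi/2)^{1/2}$ and $|\phi'|\le2$ (Nourdin and Peccati, 2012, Section 3.3). Letting $f$ depend on $Y$ and using (3.1), we obtain
$$E\,d_{TV}\{\mathcal L(\theta\mid Y),N(d_0,s^2)\}\le2E|\tau/s^2-1|+(\pi/2)^{1/2}E|\eta|/s .$$
This has the required order. The bound extends to general $\mathcal X$ as in Step 5, with $g$ approximated in $L^4(P_0)$, because total variation is lower semicontinuous under weak convergence.

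Finally, (2.4) shows that the distance between $N(d_0,s^2)$ and $N(\hat d,R_L)$ is at most $C(|d_0-\hat d|/s+1/M)$. Also $E(d_0-\hat d)^2\le E(d_0-\hat\theta)^2$, which is bounded in (3.8). ∎

## 4. ASYMPTOTIC RESULTS FOR GENERAL DESIGNS

The leverage can be bounded by counting subjects.

**Lemma 2.** Suppose that every $x$ lies in a set $B$ with $P_0(B)\ge b$, on which the response probabilities of all but at most $m$ subjects are constant. Then
$$D\le1/b+K(1+4m/M).$$

**PROOF.** Put $p(\beta)=M\sum_y(P_0\kappa_y)u_y^2$. For any subject $i$ and any point $z$,
$$\Big\{\sum_{y\in\mathcal Y_i}\kappa_y(z)u_y\Big\}^2\le K\sum_{y\in\mathcal Y_i}(P_0\kappa_y)u_y^2 .$$
Hence $|m_\beta(x)-m_\beta(z)|\le2\{mKp(\beta)/M\}^{1/2}$ for $z\in B$. Averaging over $B$ gives
$$|m_\beta(x)|\le(P_0m_\beta^2/b)^{1/2}+2\{mKp(\beta)/M\}^{1/2}.$$
The Cauchy–Schwarz inequality yields $D_1\le1/b+4mK/M$. Now use (2.2). ∎

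Taking $B=\mathcal X$ gives a bound for every design.

**Corollary 1.** In the model of Section 2,
$$\rho\le9(1+K)/M+36KN/M^2 .$$

Thus, if $K$ is bounded, $N\to\infty$ and $M/N^{1/2}\to\infty$, the linear rule is asymptotically Bayes, uniformly over designs and functionals.

Designs that are spread out need less. Let $P_0$ be uniform on $[0,1]^p$, let the responses be indicators of sets, let $K$ be bounded and let $M\le N$. Divide $[0,1]^p$ into cubes of side $\ell\asymp(M/N)^{1/(p+1)}$, and suppose that each cube is split by $O(N\ell)$ of the sets. Lemma 2 gives $D=O\{(N/M)^{p/(p+1)}\}$. Hence $\rho\to0$ when $M/N^{p/(2p+1)}\to\infty$.

## 5. COMPARISON OF LINEAR TO QUADRATIC ESTIMATORS

We return to bioassay, with $F_0$ continuous and $\theta=F(t_j)$. Transform the doses by $F_0$, so that they become $0<\pi_1<\cdots<\pi_L<1$ and $P_0$ is uniform. Here $d_0=\hat d$ and $\xi=\theta-\hat d$.

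Let $\lambda_i$ be the coefficient of $k_i$ in $\hat d$, and put
$$w_i=n_i\lambda_i,\qquad \omega_i=\frac{n_i}{M\pi_i(1-\pi_i)},\qquad \gamma(x)=\int_0^xe,\qquad \gamma_i=\gamma(\pi_i).$$
Equations (2.3) say that $\gamma(1)=0$ and $w_i=\omega_i\gamma_i$. For Lipschitz $\chi$ vanishing at 0 and 1, it follows that
$$\langle\gamma,\chi\rangle:=\int\gamma'\chi'+\sum_i\omega_i\gamma_i\chi(\pi_i)=\chi(\pi_j).$$
Consequently
$$\gamma_j=\langle\gamma,\gamma\rangle=Q_0=(M+1)R_L,\qquad \gamma_j\ge\chi(\pi_j)^2/\langle\chi,\chi\rangle . \tag{5.1}$$

The function $\gamma$ is the unique maximizer of $2\chi(\pi_j)-\langle\chi,\chi\rangle$. Comparison with $|\gamma|$ shows that $\gamma\ge0$, so all $w_i\ge0$. The slope $e$ jumps by $w_i-1(i=j)$ at $\pi_i$. Hence $\gamma$ is convex and nondecreasing up to $\pi_j$, and convex and nonincreasing afterwards. In particular,
$$|e|\le1,\qquad \sum w_i=1-e(0+)+e(1-)\le1 . \tag{5.2}$$

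The residual $\xi$ is orthogonal to every linear rule. Its correlation with a product of two responses has a simple form.

**Lemma 3.** Let $Y$ and $Y'$ be the 0–1 responses of two different subjects, at doses $\pi_i\le\pi_l$. Then
$$(M+1)(M+2)E(\xi YY')=M\pi_i(1-\pi_l)(\lambda_i-\lambda_l)=\frac{1-\pi_l}{1-\pi_i}\gamma_i-\frac{\pi_i}{\pi_l}\gamma_l .$$

**PROOF.** Write $p_i=F(t_i)$ and $z_i(x)=1(x\le\pi_i)-\pi_i$. We may centre $Y$ and $Y'$. Conditioning on $P$ then gives
$$E(\xi YY')=E(Pe\,Pz_i\,Pz_l)-\lambda_iE\{p_i(1-p_i)Pz_l\}-\lambda_lE\{p_l(1-p_l)Pz_i\}.$$
For functions of $P_0$-mean zero,
$$E(Pf_1Pf_2)=\frac{P_0(f_1f_2)}{M+1},\qquad E(Pf_1Pf_2Pf_3)=\frac{2P_0(f_1f_2f_3)}{(M+1)(M+2)} .$$
Also, $z_iz_l$ differs from $(1-\pi_l)z_i-\pi_iz_l$ by a constant. After multiplication by $(M+1)(M+2)$, the three expectations are therefore
$$2\{(1-\pi_l)\gamma_i-\pi_i\gamma_l\},\qquad M(1-2\pi_i)\pi_i(1-\pi_l),\qquad M(1-2\pi_l)\pi_i(1-\pi_l).$$
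Substituting $\gamma_i=M\lambda_i\pi_i(1-\pi_i)$ completes the proof. ∎

Fix $0<\varepsilon<1/2$. By the *equally spaced design* we mean
$$L\ge3,\qquad n_i=n,\qquad N=nL,\qquad \pi_i=\varepsilon+i\Delta,\qquad \Delta=\frac{1-2\varepsilon}{L+1}.$$
A dose is *central* if $(L+1)/3\le j\le2(L+1)/3$. From now on, constants may depend on $\varepsilon$.

Put $b=(M/N)^{1/2}$, and note that $K\le1/\varepsilon$. Apply Lemma 2 to the intervals between doses, to intervals of length $b$ if $\Delta\le b\le1$, and to $[0,1]$ if $b>1$. This gives
$$D\le C\min(L,\,1+1/b). \tag{5.3}$$

**Theorem 3.** Consider a central dose of the equally spaced design, with $M\ge1$. For each $A>0$ there are positive constants $c$ and $C$, depending only on $A$ and $\varepsilon$, such that $C\le N/M\le AL^2$ implies
$$c\min\{1,(N/M^3)^{1/2}\}\le\rho\le C\min\{1,(N/M^3)^{1/2}\}.$$
In particular, the order $D/M$ in Theorem 1 cannot be improved.

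**PROOF.** The upper bound follows from Theorem 1 and (5.3).

For the lower bound, the assumptions let us take $b$ small. They also give $\Delta\le A^{1/2}b$, and we have $4\Delta/b^2\le\omega_i\le C\Delta/b^2$. In (5.1), take $\chi$ to be the triangle of height 1 and half-width $b$ centred at $\pi_j$. Then $\langle\chi,\chi\rangle\le C/b$, so $\gamma_j\ge c_1b$ for some $c_1>0$. For $i>j$, (5.2) and the monotonicity of $\gamma$ give
$$\gamma_i\le b^2/\{4(\pi_i-\pi_j)\}.$$

Choose four blocks $J_1<J_2<J_3<J_4$, each of $\ell=\lceil c_1b/(4\Delta)\rceil$ consecutive doses. The block $J_2$ ends at $j$, and $J_1$ immediately precedes it. The block $J_3$ starts at the first dose with $\pi_i-\pi_j\ge b/c_1$, and $J_4$ immediately follows it. All four lie within $O(b)$ of $\pi_j$, so they fit in the design when $b$ is small. We have $\gamma\ge3\gamma_j/4$ on $J_2$, because $|e|\le1$, and $\gamma\le\gamma_j/4$ on $J_3$.

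Let $\bar Y_k$ and $\bar\gamma_k$ be the averages of $k_i/n-\pi_i$ and $\gamma_i$ over $J_k$. Put
$$Z_1=\bar Y_3-\bar Y_1,\qquad Z_2=\bar Y_4-\bar Y_2 .$$
Lemma 3 gives
$$(M+1)(M+2)E(\xi Z_1Z_2)=2(\bar\gamma_3-\bar\gamma_2)+O(b\gamma_j).$$
For small $b$, therefore, $|E(\xi Z_1Z_2)|\ge\gamma_j/(12M^2)$.

We have $E(Z_k\mid P)=Pf$ for some $f$ with $P_0f=0$, $|f|\le1$ and $P_0f^2=O(b)$. For such $f$,
$$E(Pf)^4=\frac{3M^2(P_0f^2)^2+6MP_0f^4}{M(M+1)(M+2)(M+3)} . \tag{5.4}$$
The fourth moment of $Z_k-Pf$ is $O\{(n\ell)^{-2}\}=O(b^2/M^2)$. Hence $EZ_k^4\le C(b^2/M^2+b/M^3)$.

Since $E(\xi\mid Y)=\hat\theta-\hat d$, the Cauchy–Schwarz inequality and (5.1) now give
$$\rho\ge\frac{\{E(\xi Z_1Z_2)\}^2}{R_L\,E(Z_1^2Z_2^2)}\ge\frac{c\,\gamma_j}{Mb^2+b}\ge\frac{c\,c_1}{1+Mb}.$$
Finally, $Mb=(M^3/N)^{1/2}$. ∎

**Remark 2.** Under the assumptions of Theorem 3, (5.2) gives $D_g\le1/\gamma_j=O(1/b)$. The error in Theorem 2 is then $O\{(N/M^3)^{1/4}\}$.

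**Remark 3.** The exponent $1/2$ obtained from Corollary 1 is also sharp. Let $M\to\infty$, and take two doses $\frac12\mp1/(2M)$ with an even number $n\asymp M^2$ of subjects at each. Let $j=1$.

Then $\omega_1=\omega_2=\omega\asymp M$, so $\gamma_i=O(1/M)$, and (5.2) gives $w_1+w_2\to1$. Between the doses $e\le-w_2$, so $w_1-w_2\ge\omega w_2/M$. Thus $w_1-w_2$ stays bounded away from zero.

Divide the subjects at each dose into two halves. Let $Z_k$ be the centred difference between the two response rates in the $k$th halves. Lemma 3 gives $|E(\xi Z_1Z_2)|\ge cM^{-3}$, and (5.4) gives $EZ_k^4=O(M^{-4})$. Since $R_L\le1/n$, the relative regret stays bounded away from zero.

## 6. LIMITING BEHAVIOUR FOR EQUALLY SPACED DOSES

The linear rule can be efficient for a second reason: replication may be so heavy that neighbouring doses are almost always distinguished. The next theorem shows that, for equally spaced doses, there is no third.

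**Theorem 4.** Consider any sequence of equally spaced designs with $\varepsilon$ fixed and $N\to\infty$, any precisions $M\ge1$, and any central doses. Then $R_B/R_L\to1$ if and only if
$$\Lambda=\frac{M^3}N+\frac ML\log\Big(2+\frac n{M^2}\Big)\to\infty .$$

**PROOF.** Put $a=MΔ$ and $\mu=n/M^2$. Write
$$p=F(t_j),\qquad x=p-F(t_{j-1}),\qquad y=F(t_{j+1})-p .$$
Both $x$ and $y$ have the law of $\Gamma_a/(\Gamma_a+\Gamma_{M-a})$, where the $\Gamma$'s are independent gamma variables with the indicated shapes. Let
$$v=Ep(1-p)=M\pi_j(1-\pi_j)/(M+1),$$
which is bounded away from zero. The rule $k_j/n$ has risk $v/n$, so $R_L\le v/n$. We argue along subsequences.

*Sufficiency.* If $M^3/N\to\infty$ or $M/L\to\infty$, apply Theorem 1 and (5.3). It remains to treat the case in which $a$ is bounded, $\mu\to\infty$ and $a\log\mu\to\infty$.

Given the other $F(t_i)$, the density of $p$ is proportional to $(xy)^{a-1}$. Put $\sigma=\mu^{1/8}n^{-1/2}\le1$, and define
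$$\chi=\frac{p(1-p)\,xy}{(x+\sigma)(y+\sigma)},\qquad S=\frac{d\chi}{dp}+(a-1)\chi\Big(\frac1x-\frac1y\Big)+\chi\,\frac{k_j-np}{p(1-p)} .$$
The product of $\chi$ and the density vanishes at both endpoints. Integration by parts therefore gives $E\{(\hat\theta-p)S\}=E\chi$.

The first two terms of $S$ are $O(1/\sigma)$, and the third has conditional mean zero. Hence $ES^2\le nv+o(n)$. Moreover,
$$\operatorname{pr}(x\le\sigma\mu^{1/8})\le\operatorname{pr}(\Gamma_M>M\mu^{1/8})+\operatorname{pr}(\Gamma_a\le\mu^{-1/8})\le\mu^{-1/8}+\frac{\mu^{-a/8}}{\Gamma(a+1)}\to0 .$$
The same holds for $y$, so $E\chi=v-o(1)$. By the Cauchy–Schwarz inequality, $R_B\ge\{1-o(1)\}v/n$. Thus $R_B/R_L\to1$.

*Necessity.* Suppose that $\Lambda$ is bounded. Then $N/M\to\infty$, and $N/M^3$ is bounded away from zero. If $N/(ML^2)$ is bounded, Theorem 3 applies. Suppose, then, that $N/(ML^2)=n/(ML)\to\infty$.

A triangle of half-width $\Delta$ in (5.1) gives
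$$1/\gamma_j\le\omega_j+2/\Delta=\{1+o(1)\}\omega_j .$$
Hence $R_L=\{1-o(1)\}v/n$. We show that a nonlinear rule does better.

Put $z=\frac14(2+\mu)^{-1/2}$. Both $a$ and $a\log(2+\mu)$ are bounded, and $M-a\ge3M/4$. Therefore
$$\operatorname{pr}(y\le n^{-1/2})\ge\operatorname{pr}(\Gamma_{M-a}\ge M/4)\operatorname{pr}(\Gamma_a\le z)\ge\frac{c\,e^{-z}z^a}{\Gamma(a+1)}\ge c_0>0 .$$
For $M\ge1$, the laws of $p$ are tight in $(0,1)$. So, for some fixed $\delta>0$, the event
$$\Omega=\{y\le n^{-1/2},\ \delta\le p\le1-\delta\}$$
has probability at least $c_0/2$.

Let $\psi=1(k_j>k_{j+1})$. Given $F$, the covariance of $k_j/n$ and $\psi$ is nonnegative, because $\psi$ is nondecreasing in $k_j$.

On $\Omega$ this covariance is at least $cn^{-1/2}$ for large $n$. To see this, take any sequence along which $p(1-p)\to s_0^2>0$ and $n^{1/2}y\to y_0\in[0,1]$. By the central limit theorem and uniform integrability, $n^{1/2}$ times the covariance tends to
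$$s_0E\{Z\,1(Z>Z'+y_0/s_0)\}>0 ,$$
where $Z$ and $Z'$ are independent standard normals. Compactness gives the uniform bound.

Thus $t=E\{(k_j/n-p)\psi\}\ge c'n^{-1/2}$. The rule $k_j/n-t\psi$ has risk at most $v/n-t^2$. Hence $R_B/R_L$ is bounded away from one. ∎

**Remark 4.** The central doses were arbitrary, so the same criterion holds for integrated loss with any weights on those doses. For $n=1$ it reduces to $M/N^{1/3}\to\infty$. For fixed $M$ it reduces to $(\log n)/L\to\infty$.

## 7. CONCLUSIONS

Under a Dirichlet prior and a fixed design with categorical responses, the linear Bayes rule loses at most a fraction $9D/M$ of its risk to the Bayes rule. The bound can be evaluated before any data are collected, and its order is attained in bioassay. For equally spaced doses, Theorem 4 identifies exactly when the loss at central doses vanishes.

All these statements concern averages over the prior, not performance at a given tolerance distribution. The general bound is informative only when $D<M/9$, which excludes doses far in the tails of the prior guess. The constant 9 is not claimed to be optimal.
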